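\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}

\title{Context tree selection for functional data\\ without a bound on the height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the brain learns the structure of a random sequence of stimuli can be studied by selecting a context tree from its responses. Duarte, Fraiman, Galves, Ost and Vargas do this by pruning with Kolmogorov--Smirnov tests. Their consistency theorem needs a fixed bound on the height of the tree, and response laws that are continuous and satisfy Carleman's condition. We determine exactly which test levels $\alpha_n$ give consistency, allowing the bound on the height to grow or to be absent. We assume an identifiable finite tree, an irreducible non-deterministic stimulus chain, and $\log(1/\alpha_n)=o(n)$. With no bound on the height, pruning is consistent if and only if $\alpha_n=o(\log^2n/n)$. For nonincreasing levels it is strongly consistent if and only if $\sum\alpha_n/\log n<\infty$. Under the original assumptions on the response laws, this holds for the original procedure. It holds for arbitrary laws if ties are broken at random and the projection on a Brownian path is replaced by the distance to that path.
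\end{abstract}

\section{Introduction}

A volunteer hears a random sequence of beats, and a segment of electroencephalographic (EEG) signal is recorded during each beat. If the volunteer has learned the rule generating the beats, the law of a segment should depend on that part of the recent past which is useful for prediction. Following \citet{Ri}, this part of the past is called a \emph{context}. The contexts are the leaves of a tree, and the statistical task is to recover the tree from the recordings.

\citet{D16} gave a model for this experiment and a selection procedure. They project every segment on one Brownian path, and prune a tree of height $L$ with two-sample Kolmogorov--Smirnov tests. Their Theorem 4.1 says that a large enough threshold brings the limiting probability of error below any prescribed number. In the journal version \citep{D19} the level of the tests tends to zero slowly enough, and the probability of error vanishes. Both theorems take $L$ fixed and at least the true height. Both require continuous response laws satisfying Carleman's moment condition.

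The procedure was applied to EEG data by \citet{H21} and implemented by \citet{HD}, again with a prescribed height. \citet{GNSV} obtained finite-sample bounds for the related problem of clustering functional samples by law. For likelihood methods on a finite alphabet, the role of a bound on the memory has been studied at length; see \citet{CT}, \citet{Ga} and \citet{vH}. Those results do not cover functional responses. As far as we know, the theorem of \citet{D19} is the strongest consistency result available for the present procedure.

The height is part of what the experiment is meant to discover, so one would like not to prescribe it. How small must the level then be? We show that, for an irreducible non-deterministic stimulus chain, the probability of keeping a spurious branch has the exact order $\min\{1,\alpha m\}$. Here $\alpha\in[n^{-2},1/4]$ is the level, and $m$ counts the strings shorter than $L$ whose stationary probability is at least $\log^2n/n$. This holds uniformly over all heights at which a spurious branch can occur, including $L=\infty$. We deduce a necessary and sufficient condition for consistency. For monotone levels and regularly growing heights we also prove a necessary and sufficient condition for strong consistency. At a fixed height, the latter has the form of the integral test of \citet{Ch} for the one-sample Kolmogorov statistic.

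To remove Carleman's condition we use distances to a random point in place of projections. In Euclidean spaces this idea is due to \citet{HH}. A related use of analyticity appears in \citet{CRSG}, and \citet{WD} showed that Gaussian kernels determine laws on Hilbert spaces. We prove the version needed here for completeness.

Section \ref{s:informal} explains where the rates come from. Section \ref{s:model} defines the model, and Section \ref{s:selection} gives the procedure and the theorems. Section \ref{s:case} applies them to the two chains of the original experiment. All proofs are in the Appendix.

\section{Informal presentation of the results}\label{s:informal}

To decide whether the symbol preceding a string $s$ matters, the procedure compares the responses recorded at the end of $as$ with those recorded at the end of $bs$. It keeps the branch above $s$ if the Kolmogorov--Smirnov statistic exceeds a threshold $c$. The nominal level of this test is $\alpha=2e^{-2c^2}$. A single false rejection, anywhere in the tree, makes the output wrong.

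With no bound on the height there are about $n$ comparisons, which suggests the condition $n\alpha\to0$. This is too cautious. Most comparisons involve very few responses, and their true level is far below $\alpha$. The nominal level is reached, up to a constant, only when both samples have size of order $c^4$ or more. About $n/c^4$ comparisons are that large. In the critical range $c^2$ is of order $\log n$, and the right condition is therefore $n\alpha/\log^2n\to0$.

Strong consistency asks that errors stop altogether as the experiment goes on. While the sample size doubles, each statistic has about $c^2$ nearly independent chances to cross the threshold. This adds a factor $\log n$, and summing over the successive doublings gives the series $\sum\alpha_n/\log n$.

This section is only a guide, and nothing in the proofs relies on it.

\section{Responses driven by a context tree model}\label{s:model}

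Let $A$ be a finite alphabet. We write $\ell(u)$ for the length of a string $u$, $vu$ for concatenation and $\emptyset$ for the empty string. The notation $u\preceq v$ means that $u$ is a suffix of $v$. The \emph{children} of $u$ are the strings $au$ with $a\in A$. An \emph{antichain} is a set of strings in which no element is a proper suffix of another.

\begin{definition}
A \emph{context tree} is a finite nonempty antichain $\tau$. Its elements are the \emph{contexts}, and their proper suffixes are the \emph{internal} strings. Its height $\ell(\tau)$ is the greatest length of a context.
\end{definition}

\begin{definition}\label{d:chain}
Fix $k\ge\max\{1,\ell(\tau)\}$. A sequence $X=(X_t)_{t>-k}$ in $A$ is an \emph{irreducible stimulus chain} for $\tau$ if:
\begin{enumerate}
\item the blocks $X_{t-k+1}^t$, $t\ge0$, form an irreducible homogeneous Markov chain on a set $\mathcal B\subset A^k$;
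\item every block in $\mathcal B$ ends with a context, and every context ends some block in $\mathcal B$.
\end{enumerate}
It is \emph{non-deterministic} if some block has at least two possible successors.
\end{definition}

The initial law is arbitrary, and the chain may be periodic. Let $\mu(u)$ be the probability of the string $u$ in the stationary chain, so that $\mu(\emptyset)=1$ and $\sum_a\mu(au)=\mu(u)$. We call $u$ \emph{possible} if $\mu(u)>0$. Almost surely, only possible strings occur.

\begin{definition}
Let $(Q^w:w\in\tau)$ be Borel probability measures on $H=L^2([0,1])$. The process $(X_t,Y_t)$ is \emph{driven by} $\tau$ if, given $X$, the responses $Y_1,Y_2,\ldots$ are independent and $Y_t$ has law $Q^w$, where $w$ is the context ending $X_{t-k+1}^t$. It is \emph{identifiable} if every internal string without internal children has two children $w,w'\in\tau$ with $Q^w\ne Q^{w'}$.
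\end{definition}

\begin{remark}
\citet{D16} ask that all sibling contexts have different laws. The weaker condition above cannot be dropped, because a branch that violates it can be removed without changing the process. We state irreducibility for blocks, which guarantees that every context recurs, as their proof requires. Starting $X$ at time $1-k$ gives the first few responses a context.
\end{remark}

\section{Statistical selection at arbitrary heights}\label{s:selection}

We observe $(X_1,Y_1),\ldots,(X_n,Y_n)$. For a string $u$ put
\[
I_n(u)=\{t:\ \max\{1,\ell(u)\}\le t\le n,\ X_{t-\ell(u)+1}^t=u\},\qquad N_n(u)=|I_n(u)|.
\]
Draw a Brownian motion $W$ on $[0,1]$ and uniform variables $\xi_1,\xi_2,\ldots$ on $[0,1]$. They are drawn once, independently of each other and of the data. Each response is reduced to a number by one of the two scores
\[
\varphi(y)=\langle y,W\rangle\quad\text{(projective)},\qquad
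\varphi(y)=\|y-W\|\quad\text{(radial)}.
\]
The pairs $(\varphi(Y_t),\xi_t)$ are ordered lexicographically, so the $\xi_t$ serve only to break ties. Let $\hat F_n^u$ be the empirical distribution function, for this order, of the pairs with $t\in I_n(u)$. Define
\[
r_n(u,v)=\frac{N_n(u)N_n(v)}{N_n(u)+N_n(v)},\qquad
D_n(u,v)=\sqrt{r_n(u,v)}\,\|\hat F_n^u-\hat F_n^v\|_\infty,
\]
both being zero if either count is zero, and let $\Delta_n(s)=\max_{a\ne b}D_n(as,bs)$.

\medskip\noindent\textbf{Algorithm 1.} The inputs are a height $L\in\{1,2,\ldots,\infty\}$ and a level $\alpha\in(0,1/4]$. The threshold is $c=(\frac12\log(2/\alpha))^{1/2}\ge1$.
\begin{enumerate}
\item Start with the tree of all observed strings of length at most $L$.
\item Take an untested string $s$ that has children in the current tree, all of them leaves. Delete these children if $\Delta_n(s)\le c$.
\item Repeat step 2 as long as possible, and return the set $\hat\tau_n$ of leaves.
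\end{enumerate}

With the projective score and continuous response laws there are no ties, and this is the algorithm of \citet{D16}. By induction from the leaves,
\begin{equation}\label{e:output}
u\text{ is internal in }\hat\tau_n\iff \Delta_n(s)>c\ \text{ for some $s\succeq u$ with }\ell(s)<L.
\end{equation}

The theorems use two more definitions.

\begin{definition}
A string is \emph{null} if it has a context as a suffix. A \emph{fork} is a null string with at least two possible children. Let $L_*$ be the least $L\ge\ell(\tau)$ for which some fork is shorter than $L$. The \emph{overestimation event} is
\[
O(n,L,\alpha)=\{\Delta_n(s)>c\text{ for some null $s$ with }\ell(s)<L\}.
\]
\end{definition}

For non-deterministic chains $L_*$ is finite, by Proposition \ref{p:chain} below. If $\ell(\tau)\le L<L_*$, overestimation cannot occur.

\begin{definition}
For $n\ge8$, the \emph{effective number of tests} is $m(n,L)=|V(n,L)|$, where
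\[
V(n,L)=\{u:\ \ell(u)<L,\ n\mu(u)\ge\log^2n\}.
\]
\end{definition}

This number is at least one and is nondecreasing in both arguments. Recall that $Q$ satisfies \emph{Carleman's condition} if the moments $M_j=\int\|y\|^jQ(dy)$ are finite and $\sum_jM_j^{-1/j}=\infty$.

\begin{thm}\label{t:main}
Let $(X_t,Y_t)$ be an identifiable process driven by $\tau$, with an irreducible non-deterministic stimulus chain. Use either the radial score, with no further condition on the laws $Q^w$, or the projective score, with laws satisfying Carleman's condition. Run Algorithm 1 with heights $L_*\le L_n\le\infty$ and levels $\alpha_n\in(0,1/4]$ such that $\log(1/\alpha_n)=o(n)$. Put $m_n=m(n,L_n)$.
\begin{enumerate}
\item[(a)] $P(\hat\tau_n\ne\tau)\to0$ if and only if $\alpha_nm_n\to0$.
\item[(b)] Suppose also that $\alpha_n$ is nonincreasing, that $L_n$ is nondecreasing, and that $L_{2n}\le L_n+g$ for some constant $g$. Then almost surely $\hat\tau_n=\tau$ for all large $n$ if and only if
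\begin{equation}\label{e:series}
\sum_n\frac{m_n}{n}\,\alpha_n\log\frac1{\alpha_n}<\infty.
\end{equation}
\end{enumerate}
The sufficiency statements need only $L_n\ge\max\{1,\ell(\tau)\}$.
\end{thm}

We call these two properties \emph{consistency} and \emph{strong consistency}. The condition on the heights in (b) allows constant heights, logarithmic heights and $L_n=\infty$. At the two extremes the criteria do not depend on the model.

\begin{cor}\label{c:main}
Assume the hypotheses of Theorem \ref{t:main}, with nonincreasing levels in the statements about strong consistency.
\begin{enumerate}
\item[(a)] For $L_n=\infty$, the algorithm is consistent if and only if $\alpha_n=o(\log^2n/n)$. It is strongly consistent if and only if $\sum_n\alpha_n/\log n<\infty$.
\item[(b)] For a fixed finite $L\ge L_*$, it is consistent if and only if $\alpha_n\to0$. It is strongly consistent if and only if $\sum_nn^{-1}\alpha_n\log(1/\alpha_n)<\infty$.
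\end{enumerate}
\end{cor}

For example, with no bound on the height, $\alpha_n=1/n$ is consistent but not strongly consistent, while $\alpha_n=1/(n(\log\log n)^2)$ is strongly consistent. Part (a) of the theorem rests on the following finite-sample statement.

\begin{thm}\label{t:over}
Let $(X_t,Y_t)$ be driven by $\tau$, with an irreducible non-deterministic stimulus chain and arbitrary laws $Q^w$. There are $\delta,C,n_0>0$, depending only on $A$, $\tau$ and the transition matrix, such that for either score
\[
\delta\min\{1,\alpha\,m(n,L)\}\le P(O(n,L,\alpha))\le C\alpha\,m(n,L)
\]
whenever $n\ge n_0$, $L_*\le L\le\infty$ and $n^{-2}\le\alpha\le1/4$. The upper bound holds for all $L\ge1$ and $\alpha\in(0,1/4]$.
\end{thm}

\begin{remark}
Deterministic stimuli are excluded in order to get sharp rates. At a fixed height $L\ge\ell(\tau)$, Proposition \ref{p:tail} below gives $P(O(n,L,\alpha))\le C|A|^{L+2}\alpha$ for those stimuli too. Proposition \ref{p:under} also applies to them, so the conclusion of \citet{D16} is recovered in that case as well.
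\end{remark}

\section{Case study: the Ternary and Quaternary chains}\label{s:case}

The stimuli of \citet{D16} are obtained by repeating the pattern $211$ (Ternary) or $2101$ (Quaternary), and changing each $1$ into $0$ independently with probability $\epsilon$. Take $0<\epsilon\le1/2$. The context trees have heights $k=2$ and $k=3$, respectively.

In both chains the last $k$ symbols determine the position in the pattern, and every possible block can be reached from every other. The chains are therefore irreducible and non-deterministic, although periodic. The context $2$ is a fork, with children $02$ and $12$, so $L_*=k$. Hence Corollary \ref{c:main} applies, with the radial score, to every identifiable family of response laws.

We can also compute the cost of an intermediate height. Let $\rho$ be the proportion of random positions, which is $2/3$ for the Ternary chain and $1/2$ for the Quaternary chain. The number of possible strings of length $\ell$ is of order $2^{\rho\ell}$, and each has probability at least a constant times $\epsilon^{\rho\ell}$. Take $L_n=\lceil b\log n\rceil$ with $0<b\rho\log(1/\epsilon)<1$. For large $n$, all possible strings shorter than $L_n$ belong to $V(n,L_n)$, so $m_n$ is of order $n^{b\rho\log2}$. The level $\alpha_n=n^{-\beta}$ is thus consistent exactly when $\beta>b\rho\log2$, and it is then strongly consistent.

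\appendix
\section{Mathematical proofs}

The letters $C$ and $\delta$ denote positive constants that may change from line to line, and $x\asymp y$ means $\delta y\le x\le Cy$. In Section \ref{a:ks} the constants are absolute. Afterwards they may depend on $A$, $\tau$, the transition matrix, and parameters that have been fixed.

\subsection{Reduction to the overestimation event}

\begin{proposition}\label{p:radial}
Let $Q\ne Q'$ be Borel probability measures on $H$. For almost every $W$, their images under $y\mapsto\|y-W\|$ are different.
\end{proposition}

\begin{proof}
Let $\nu(dy)=e^{-\|y\|^2/2}(Q-Q')(dy)$, a nonzero finite signed measure, and put
\[
\Phi(x)=\int e^{\langle y,x\rangle}\nu(dy)=e^{\|x\|^2/2}\int e^{-\|y-x\|^2/2}(Q-Q')(dy).
\]
It suffices to prove that $\Phi(W)\ne0$ almost surely. Since $e^{R\|y\|}$ is $|\nu|$-integrable for every $R$, the function $\Phi$ is continuous, and its restriction to any finite-dimensional affine subspace extends to an entire function. If $\Phi$ were identically zero, analytic continuation along lines would show that the Fourier transform of $\nu$ vanishes. So $\{\Phi\ne0\}$ is open and nonempty.

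In the Karhunen--Lo\`eve basis $(e_j)$ of $H$, the coordinates of $W$ are independent non-degenerate Gaussian variables. Let $E_d$ be the span of $e_1,\ldots,e_d$, and let $\Omega_d$ be the open set of those $x$ for which $\Phi$ is not identically zero on $x+E_d$. Since $\bigcup_dE_d$ is dense, $\bigcup_d\Omega_d=H$. A nonzero analytic function on $\R^d$ vanishes on a Lebesgue null set. Conditioning on the coordinates beyond the first $d$ therefore gives $P(W\in\Omega_d,\ \Phi(W)=0)=0$. Now sum over $d$.
\end{proof}

For the projective score we use Theorem 4.1 of \citet{CFR}. It states that if $Q\ne Q'$ are laws on a separable Hilbert space and $Q$ satisfies Carleman's condition, then the set of directions in which their projections agree is null for every non-degenerate Gaussian measure.

\begin{proposition}\label{p:under}
Under the hypotheses of Theorem \ref{t:main}, with $L_n\ge\max\{1,\ell(\tau)\}$, the following holds almost surely for all large $n$: $\hat\tau_n\ne\tau$ if and only if $O_n:=O(n,L_n,\alpha_n)$ occurs.
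\end{proposition}

\begin{proof}
Let $s$ be an internal string without internal children, and choose children $w,w'\in\tau$ with $Q^w\ne Q^{w'}$. For almost every $W$ the corresponding laws of the score differ. The ergodic theorem gives $N_n(w)/n\to\mu(w)>0$, and likewise for $w'$. Breaking ties can only increase the Kolmogorov--Smirnov distance. The Glivenko--Cantelli theorem, applied given $(X,W)$, now yields $\liminf\Delta_n(s)/\sqrt n>0$ almost surely.

The thresholds are $o(\sqrt n)$. By \eqref{e:output}, eventually every internal string of $\tau$ is internal in $\hat\tau_n$. Eventually every context is observed as well. Each possible string is a suffix of a block or ends with a block, so it is either internal or null. Thus, for such $n$, the two trees have the same internal strings exactly when $O_n$ fails, and in that case they have the same leaves.
\end{proof}

It remains to study $O_n$, and for this the responses can be replaced by uniform variables. Let $G_t$ be the distribution function of $\varphi(Y_t)$ given $(X,W)$, and put
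\[
U_t=(1-\xi_t)G_t(\varphi(Y_t)-)+\xi_tG_t(\varphi(Y_t)).
\]
The $U_t$ are independent, uniform on $[0,1]$, and independent of $(X,W)$. Among times that share a context, $U_t$ is a nondecreasing function of $(\varphi(Y_t),\xi_t)$, so the two orderings agree almost surely. Consequently, for null $s$, all the statistics $D_n(as,bs)$ can be computed from the $U_t$.

\subsection{Estimates for the Kolmogorov--Smirnov statistic}\label{a:ks}

For a finite nonempty set $I$, let $F_I$ be the empirical distribution function of $(U_t)_{t\in I}$. For disjoint such sets write
\[
r(I,J)=\big(|I|^{-1}+|J|^{-1}\big)^{-1},\qquad D(I,J)=\sqrt{r(I,J)}\,\|F_I-F_J\|_\infty.
\]
Bounds of the form $Ce^{-2c^2}$ for this statistic were studied by \citet{WeD}. We need the next term in the exponent, and a lower bound. The proof uses exponential changes of measure for a conditioned random walk, in the spirit of \citet{Si}.

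\begin{proposition}\label{p:tail}
Let $r=r(I,J)$ and $D=D(I,J)$. For all $c>0$,
\[
P(D>c)\le C\exp(-2c^2-\delta c^4/r).
\]
There is an absolute constant $K_0\ge2$ such that $P(D>c)\ge\delta e^{-2c^2}$ whenever $c\ge1$ and $r\ge K_0c^4$.
\end{proposition}

\begin{proof}
Put $N=|I|+|J|$, $p=|I|/N$ and $q=1-p$, so that $r=Npq$. Put $d=c/\sqrt r$ and $b=c\sqrt r$. Since $D\le\sqrt r$, we may assume $d<1$.

Read the pooled sample in increasing order, moving by $q$ at a point of $I$ and by $-p$ at a point of $J$. The resulting walk traces $r(F_I-F_J)$, so $D>c$ exactly when it leaves $[-b,b]$. Its law is that of a walk $(S_t)$ with independent steps, equal to $q$ with probability $p$ and to $-p$ otherwise, conditioned on $S_N=0$. Let $P_0$ be the unconditioned law, and let $T=\inf\{t:S_t>b\}$.

\emph{Change of measure.} Let $\psi(\theta)=\log(pe^{q\theta}+qe^{-p\theta})$, and let $P_\theta$ have density $e^{\theta S_t-t\psi(\theta)}$ with respect to $P_0$ on the first $t$ steps. Set
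\[
\sigma=4d,\qquad g(x)=\log\frac{\sinh(x/2)}{x/2},\qquad \theta=\frac\sigma2+g(p\sigma)-g(q\sigma).
\]
The identity $e^{\sigma/2}\sinh(p\sigma/2)+\sinh(q\sigma/2)=e^{p\sigma/2}\sinh(\sigma/2)$ gives
\[
\psi(\theta)=\lambda:=g(\sigma)-pg(p\sigma)-qg(q\sigma).
\]
Since $g$ is even, replacing $\sigma$ by $-\sigma$ shows that also $\psi(\theta-\sigma)=\lambda$. Tilting by $\theta$ up to time $t$ and by $\theta-\sigma$ afterwards, we get
\begin{equation}\label{e:tilt}
P_0(T=t,S_t=x,S_N=0)=e^{N\lambda-\sigma x}\,P_\theta(T=t,S_t=x)\,P_{\theta-\sigma}(S_{N-t}=-x).
\end{equation}
Only values $b<x\le b+1$ contribute.

\emph{The exponent.} By the product formula for $\sinh$,
\[
v(x):=\frac{x^2}{24}-g(x)=\sum_{j\ge1}\big(y_j-\log(1+y_j)\big),\qquad y_j=\frac{x^2}{4\pi^2j^2}.
\]
Term by term, $v(x)/x^2$ increases and $v(x)/x^4$ decreases on $(0,\infty)$. Also $v(x)\asymp x^4$ on $[0,4]$. Since $1-p^3-q^3=3pq$ and $1-p^5-q^5\le5pq$, it follows that
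\[
3pq\,v(\sigma)\le pq\sigma^2/8-\lambda=v(\sigma)-pv(p\sigma)-qv(q\sigma)\le5pq\,v(\sigma).
\]
Now $r\sigma^2/8=2c^2$, $\sigma b=4c^2$ and $rd^4=c^4/r$. Hence
\begin{equation}\label{e:exponent}
-2c^2-Cc^4/r\le N\lambda-\sigma b\le-2c^2-\delta c^4/r.
\end{equation}

We use three consequences of Stirling's formula. First, $P_0(S_N=0)\asymp r^{-1/2}$. Second, a binomial law with variance $z$ gives mass at most $Cz^{-1/2}$ to each point. Third, for each $K$ and all large $z$, it gives mass at least $\delta_Kz^{-1/2}$ to each integer within $K\sqrt z$ of its mean. Both tilts are bounded by an absolute constant, so under either of them a step has variance of order $pq$.

\emph{Upper bound.} For $t\le N/2$ the last factor in \eqref{e:tilt} is at most $Cr^{-1/2}$. Therefore $P_0(T\le N/2\mid S_N=0)\le Ce^{N\lambda-\sigma b}$. Exchanging $I$ and $J$ handles the barrier $-b$. The conditioned walk is invariant under $S_t\mapsto-S_{N-t}$, which handles times after $N/2$. Now apply \eqref{e:exponent}.

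\emph{Lower bound.} Suppose first that $r\ge c^4$ and $c\ge c_0$, where $c_0\ge2$ is a large absolute constant. We have $\theta=2d+O(d^2)$ and $\theta-\sigma=-2d+O(d^2)$. For bounded $x$, we have $\psi'(x)=pq(x+O(x^2))$. Since $rd^2=c^2\le\sqrt r$, uniformly in $t\le N$,
\[
E_\theta S_t=2bt/N+O(\sqrt r),\qquad E_{\theta-\sigma}S_t=-2bt/N+O(\sqrt r).
\]
By Kolmogorov's inequality there is an absolute $K$ such that, with $P_\theta$-probability at least $1/2$, we have $|S_t-2bt/N|\le K\sqrt r$ for all $t\le N$. Take $c_0\ge2K+2$. On this event $S_N>b$ and $|2bT/N-b|\le(K+1)\sqrt r$, so $T\le3N/4$.

For the values $(t,x)$ that $(T,S_T)$ takes on this event, $-x$ lies within $O(\sqrt r)$ of $E_{\theta-\sigma}S_{N-t}$. It also lies on the lattice carrying $S_{N-t}$, because $Np$ is an integer. If $c_0$ is large, the last factor in \eqref{e:tilt} is thus at least $\delta r^{-1/2}$. Summing \eqref{e:tilt} and using \eqref{e:exponent} gives $P(D>c)\ge\delta e^{-2c^2}$. Finally take $K_0=c_0^4$, and for $1\le c<c_0$ use $P(D>c)\ge P(D>c_0)$.
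\end{proof}

\begin{proposition}\label{p:sub}
Let $I'\subset I$ and $J'\subset J$ be nonempty. Put $D=D(I,J)$, $D'=D(I',J')$ and $\gamma=r(I',J')/r(I,J)$. There is a function $G$ of $(U_t)_{t\in I\cup J}$ such that
\begin{equation}\label{e:sub}
|D'-\sqrt\gamma D|\le\sqrt{1-\gamma}\,G,\qquad P(G>y)\le Ce^{-y^2}\quad(y>0).
\end{equation}
Moreover, for all $c>0$,
\begin{equation}\label{e:pair}
P(D>c,\ D'>c)\le C\exp\big(-2c^2-(1-\gamma)c^2/16\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $D_1=D(I',I\setminus I')$ and $D_2=D(J',J\setminus J')$, with value zero when the second set is empty. Then $\|F_{I'}-F_I\|_\infty=(|I'|^{-1}-|I|^{-1})^{1/2}D_1$, and similarly for $J$. Put $G=(D_1^2+D_2^2)^{1/2}$. The triangle inequality, the Cauchy--Schwarz inequality and Proposition \ref{p:tail} give \eqref{e:sub}.

The variable $G$ depends only on the ranks within $I$ and the ranks within $J$. The variable $D$ depends only on the order statistics of these two samples. So $G$ and $D$ are independent.

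Let $\eta=1-\gamma$, which we may assume positive. The event $D>(1+\eta/4)c$ has probability at most $Ce^{-2c^2-\eta c^2}$. Outside it, $\sqrt\gamma D\le(1-\eta/4)c$, so $D'>c$ forces $G>\sqrt\eta\,c/4$. Independence now gives \eqref{e:pair}.
\end{proof}

The next proof uses the classical blocking argument for integral tests, as in \citet{Ch}.

\begin{proposition}\label{p:max}
Let $(I_t,J_t)$ be a finite sequence of pairs of disjoint nonempty sets, with $I_t$ and $J_t$ nondecreasing in $t$. For $R>0$ and $c\ge1$,
\[
P\big(D(I_t,J_t)>c\text{ for some $t$ with }R\le r(I_t,J_t)<2R\big)\le Cc^2\exp(-2c^2-\delta c^4/R).
\]
\end{proposition}

\begin{proof}
Split $[R,2R)$ into $\lceil c^2\rceil$ equal intervals. Consider the indices $t$ for which $r(I_t,J_t)$ lies in a given one. Relabel the first such index as $0$, and put $M_t=\sqrt{r(I_0,J_0)}\,\|F_{I_t}-F_{J_t}\|_\infty$. If $D(I_t,J_t)>c$, then
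\[
M_t>c(1+c^{-2})^{-1/2}\ge c-1/(2c).
\]
By exchangeability, $F_{I_t}-F_{J_t}$ is a reverse martingale for the $\sigma$-fields $\sigma(F_{I_j},F_{J_j}:j\ge t)$. So $(M_t-c')_+$ is a reverse submartingale, where $c'=c-3/(4c)\ge c/4$. Doob's inequality and Proposition \ref{p:tail} bound the probability for this interval by
\[
4c\,E(M_0-c')_+\le Cc\,e^{-\delta c^4/R}\int_{c'}^\infty e^{-2x^2}dx\le Ce^{-2c^2-\delta c^4/R}.
\]
Summing over the intervals proves the claim.
\end{proof}

\subsection{Counting the tests}

A \emph{sibling pair at $s$} is a pair $\{as,bs\}$ with $a\ne b$. The first bound holds for every sequence of stimuli.

\begin{proposition}\label{p:count}
For every string $f$ and every $R>0$, there are at most $|A|N_n(f)/R$ sibling pairs at strings $s\succeq f$ with $r_n(as,bs)\ge R$.
\end{proposition}

\begin{proof}
Both members of such a pair belong to the tree $\{u\succeq f:N_n(u)\ge R\}$. The leaves of this tree have disjoint sets of occurrences, all contained in $I_n(f)$. So there are at most $N_n(f)/R$ leaves. Let $d_s$ be the number of children in this tree of a non-leaf $s$. Then $\sum_s(d_s-1)$ is less than the number of leaves, and $\binom{d_s}2\le|A|(d_s-1)$.
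\end{proof}

From now on the stimulus chain is irreducible and non-deterministic.

\begin{proposition}\label{p:chain}
There are $\kappa\in(0,1)$ and an integer $h\ge1$ such that, for all strings $u,v$,
\begin{equation}\label{e:mu}
\mu(au)\ge\kappa\mu(u)\ \text{ if $au$ is possible},\qquad \mu(vu)\le2^{-\lfloor\ell(v)/h\rfloor}\mu(u).
\end{equation}
Moreover, uniformly in $u$ and $n$,
\begin{equation}\label{e:moments}
EN_n(u)\le Cn\mu(u),\qquad E\big(N_n(u)-n\mu(u)\big)^2\le Cn\mu(u).
\end{equation}
\end{proposition}

\begin{proof}
A path of $|\mathcal B|$ transitions, all of probability one, would contain a closed cycle. By irreducibility the chain would then be deterministic. Hence there is $\varrho\in(0,1)$ such that, from any block, any prescribed continuation of $j$ symbols has probability at most $C\varrho^j$. In particular $\mu(u)\le C\varrho^{\ell(u)}$.

Let $u$ be possible, and let $u^\circ$ consist of its leftmost $\min\{k,\ell(u)\}$ symbols. The Markov property gives $\mu(vu)/\mu(u)=\mu(vu^\circ)/\mu(u^\circ)$. There are finitely many choices of $u^\circ$, so \eqref{e:mu} follows.

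The law of $X$ has a bounded density with respect to the stationary law. We may therefore prove \eqref{e:moments} under stationarity, where the first bound is immediate. Let $\ell=\ell(u)\ge k$. The squared bias is at most $n\ell\mu(u)^2\le Cn\mu(u)$. The covariance of the indicators of occurrences of $u$ at distance $j$ is at most $C\varrho^j\mu(u)$ for $j<\ell$. For $j\ge\ell$ it equals
\[
\frac{\mu(u)^2}{\mu(u^\circ)}\big(\Pi^{j-\ell+k}(z,u^\circ)-\mu(u^\circ)\big),
\]
where $\Pi$ is the transition matrix and $z$ is the last block of $u$. For a finite irreducible chain, periodic or not, the expression in parentheses has bounded partial sums in $j$. Thus $\Var N_n(u)\le Cn\mu(u)$. If $\ell(u)<k$, then $N_n(u)$ differs by at most $k$ from the sum of $N_n(z)$ over the blocks $z\succeq u$, and the bound follows too.
\end{proof}

Let $V$ be a finite nonempty set of possible strings, closed under taking suffixes. Its \emph{boundary} $\partial V$ consists of the possible children of elements of $V$ that are not in $V$. It is an antichain, and
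\begin{equation}\label{e:boundary}
\sum_{f\in\partial V}\mu(f)=1,\qquad \frac{|V|}{2h}\le|\partial V|\le|A||V|.
\end{equation}
Only the lower bound needs proof. The leaves of $V\cup\partial V$ are the elements of $\partial V$, so this tree has fewer than $|\partial V|$ branching vertices. Passing to an only possible child leaves $\mu$ unchanged, and by \eqref{e:mu} this can happen at most $h-1$ times in a row. Hence each $u\in V$ is obtained from a leaf or a branching vertex by deleting fewer than $h$ symbols on the left. This gives $|V|\le2h|\partial V|$.

\begin{proposition}\label{p:tree}
The following hold for all large $n$, uniformly in $L$.
\begin{enumerate}
\item[(i)] $m(n,\infty)\asymp n/\log^2n$.
\item[(ii)] $m(2n,L+g)\le2|A|^gm(n,L)$ for every integer $g\ge h$.
\item[(iii)] If some $f\in\partial V(n,L)$ has $\ell(f)<L$, then $m(n,L)\ge n^\delta$.
\item[(iv)] Fix $K\ge1$. If $L\ge L_*$, there is an antichain $\Gamma$ of forks shorter than $L$, with $|\Gamma|\ge\delta\,m(n,L)$, in which every fork has two children $u$ with $n\mu(u)\ge K\log^2n$.
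\end{enumerate}
\end{proposition}

\begin{proof}
Put $\varepsilon=\log^2n/n$.

(i) Every $f\in\partial V(n,\infty)$ satisfies $\kappa\varepsilon\le\mu(f)<\varepsilon$. Apply \eqref{e:boundary}.

(ii) If $vu\in V(2n,L+g)$ and $\ell(v)=g$, then $u\in V(n,L)$ by \eqref{e:mu}. There are fewer than $|A|^g$ strings shorter than $g$.

(iii) Here $\kappa^{\ell(f)}\le\mu(f)<\varepsilon$, so $L>j:=\lfloor\log\varepsilon/\log\kappa\rfloor$. All possible strings of length $j$ then belong to $V(n,L)$. By \eqref{e:mu} there are at least $2^{\lfloor j/h\rfloor}$ of them.

(iv) Choose $g\ge k+h$ with $\kappa^{k+h+1}2^{\lfloor g/h\rfloor}\ge K$, and let
\[
V'=\{u:\ vu\in V(n,L)\text{ for some $v$ of length }g\}.
\]
This set is closed under taking suffixes, and $m(n,L)\le|A|^g(|V'|+1)$. If $V'$ is empty, let $\Gamma$ consist of one shortest fork.

Otherwise, every $u\in V'$ has $\ell(u)<L-g$ and $\mu(u)\ge2^{\lfloor g/h\rfloor}\varepsilon$. Extend each $f\in\partial V'$ to the left by $k$ symbols, keeping it possible. The result is null. After at most $h-1$ further steps we reach a fork, which is shorter than $L$. Its possible children extend an element of $V'$ by at most $k+h+1$ symbols, so they have probability at least $K\varepsilon$. These forks form an antichain of size $|\partial V'|\ge|V'|/(2h)$.
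\end{proof}

We always use (iv) with $K=16K_0$, and call the two children it provides the \emph{marked} children. The quantity $r_n(u,v)$ lies between half the smaller count and the smaller count. So if both marked children $u,v$ have counts at least half of $n\mu(u)$ and $n\mu(v)$, respectively, then
\begin{equation}\label{e:large}
r_n(u,v)\ge4K_0\log^2n\ge K_0c^4\qquad\text{for every $c$ with }c^2\le2\log n.
\end{equation}
Distinct elements of $\Gamma$ occur at disjoint sets of times. Given $X$, their statistics are therefore independent.

\subsection{Proof of Theorem \ref{t:over}}

Write $V=V(n,L)$ and $m=|V|$. Below, $R$ ranges over the numbers $2^j$ with $j\ge-1$.

\emph{Upper bound.} We may assume $\alpha m\le1$. By Proposition \ref{p:tail}, the null strings in $V$ contribute at most $C\alpha m$. Any other possible string shorter than $L$ has a suffix in
\[
\partial^*V=\{f\in\partial V:\ell(f)<L\}.
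\]
Fix $f\in\partial^*V$, and group the sibling pairs at null strings $s\succeq f$ according to the interval $[R,2R)$ containing $r_n$. By Propositions \ref{p:tail} and \ref{p:count}, their contribution given $X$ is at most
\begin{equation}\label{e:dyadic}
C\alpha N_n(f)\sum_RR^{-1}e^{-\delta c^4/R}\le C\alpha N_n(f)/c^4.
\end{equation}
Since $f\notin V$ and $\ell(f)<L$, we have $EN_n(f)\le C\log^2n$. Proposition \ref{p:tree}(iii) gives $\alpha\le1/m\le n^{-\delta}$, and so $c^4\ge\delta\log^2n$. The expectation of \eqref{e:dyadic} is thus at most $C\alpha$. There are at most $|A|m$ choices of $f$, which proves the upper bound.

\emph{Lower bound.} The assumption $\alpha\ge n^{-2}$ gives $c^2\le2\log n$. Let $Z$ count the forks in $\Gamma$ whose marked children $u,v$ satisfy $D_n(u,v)>c$. By \eqref{e:moments} and Chebyshev's inequality, for large $n$ each fork satisfies \eqref{e:large} with probability at least $1/2$. Proposition \ref{p:tail} and conditional independence give
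\[
EZ\ge\delta\alpha|\Gamma|,\qquad EZ^2\le C\alpha|\Gamma|+C\alpha^2|\Gamma|^2.
\]
Hence $P(Z>0)\ge(EZ)^2/EZ^2\ge\delta\min\{1,\alpha m\}$. \qed

\subsection{Proof of Theorem \ref{t:main}}

Part (a) follows from Proposition \ref{p:under} and Theorem \ref{t:over}. For (b), Proposition \ref{p:under} leaves us to show that $P(O_n\text{ infinitely often})=0$ exactly when \eqref{e:series} holds.

Let $c_n$ be the threshold at level $\alpha_n$, and put $\chi(c)=c^2e^{-2c^2}$. This function decreases on $[1,\infty)$, and $\chi(c_n)\asymp\alpha_n\log(1/\alpha_n)$. The sequences $c_n$ and $m_n$ are nondecreasing, and $m_{2n}\le Cm_n$ by Proposition \ref{p:tree}(ii). Summing over geometric blocks shows that, for any fixed integers $B\ge2$ and $b\ge1$,
\begin{equation}\label{e:condense}
\eqref{e:series}\text{ holds}\iff\sum_jm_{B^j}\,\chi(c_{bB^j})<\infty.
\end{equation}

\subsubsection*{Sufficiency}

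We claim that, for large $n$ and all $L$ and $\alpha$,
\begin{equation}\label{e:window}
P\Big(\bigcup_{n\le t\le2n}O(t,L,\alpha)\Big)\le C\chi(c)\,m(n,L).
\end{equation}
Again we may assume $\alpha\,m(n,L)\le1$. For strings with a suffix in $\partial^*V$, repeat \eqref{e:dyadic} with Proposition \ref{p:max} in place of Proposition \ref{p:tail}. A pair with $r_t\in[R,2R)$ at some $t\le2n$ has $r_{2n}\ge R$, so Proposition \ref{p:count} applies at time $2n$. These strings contribute at most $C\chi(c)m(n,L)$.

Now let $u,v$ be possible children of a null string in $V$, and put $x=n\min\{\mu(u),\mu(v)\}\ge\kappa\log^2n$. By Proposition \ref{p:max}, it suffices to bound by a constant the expected number of intervals $[R,2R)$ visited by $r_t(u,v)$ for $n\le t\le2n$.

If $R\ge x/8$, a visit requires both counts at time $2n$ to be at least $R$. By \eqref{e:moments} this has probability at most $Cx/R$. If $R<x/8$, a visit requires one count at time $n$ to be below $x/2$. This has probability at most $C/x$, and there are $O(\log x)$ such $R$. Both sums are bounded, which proves \eqref{e:window}.

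Apply \eqref{e:window} with $n=2^j$, $L=L_{2n}$ and $\alpha=\alpha_n$. The event on its left contains $O_t$ for every $t\in[n,2n]$, and $m(n,L_{2n})\le Cm_n$. Sufficiency follows from \eqref{e:condense} and the Borel--Cantelli lemma.

\subsubsection*{Necessity}

Suppose that the series diverges. We apply the second moment method to false rejections in the windows $[n_j,8n_j]$, where $n_j=B^j$. The integer $B\ge10^4$ is fixed in Step 2.

\emph{Step 1: choice of thresholds.} Put $\bar c_j^2=\max\{c_{8n_j}^2,\frac14\log j\}$, a nondecreasing sequence. Then $\sum_jm_{n_j}\chi(\bar c_j)=\infty$. This follows from \eqref{e:condense} if $\bar c_j=c_{8n_j}$ eventually. Otherwise, for infinitely many $j$, the first $j$ terms add up to at least $j\chi(\bar c_j)\ge\sqrt j$.

Since $m_n\le Cn$, the terms with $\bar c_j^2>\log n_j$ have a finite sum. We discard these indices. The remaining ones satisfy
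\begin{equation}\label{e:range}
\tfrac14\log j\le\bar c_j^2\le j\log B.
\end{equation}
Let $\Gamma_j$ be the antichain of Proposition \ref{p:tree}(iv) for $(n_j,L_{n_j})$. Write $\chi_j=\chi(\bar c_j)$ and $\lambda_j=|\Gamma_j|\chi_j$. Then $\sum_j\lambda_j=\infty$ over the remaining indices.

\emph{Step 2: good forks.} Call $s\in\Gamma_j$ \emph{good} if each of its marked children $u$ satisfies
\begin{gather*}
\tfrac12n_j\mu(u)\le N_{n_j}(u)\le2n_j\mu(u),\qquad N_{8n_j}(u)\ge4n_j\mu(u),\\
N_{8n_i}(u)\le\tfrac12B^{-(j-i)/2}n_j\mu(u)\quad\text{for all }1\le i<j.
\end{gather*}
This depends only on $X$. By \eqref{e:moments}, the first line fails with probability $O(1/\log^2n_j)$. By Markov's inequality, the second fails with probability at most $C\sum_{d\ge1}B^{-d/2}$, where $C$ does not depend on $B$. Fix $B$ so that this is at most $1/4$. For large $j$, each fork is then good with probability at least $1/2$.

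\emph{Step 3: one window.} Let $s\in\Gamma_j$ be good. Write $r_t$ and $D_t$ for the quantities attached to its marked children, and $c=\bar c_j$. We have $r_{8n_j}\ge2r_{n_j}$, and $r_{n_j}\ge K_0c^4$ by \eqref{e:large}. For each integer $0\le l\le c^2$, let $t_l$ be the first time $t\ge n_j$ with $r_t\ge(1+l/c^2)r_{n_j}$. Then $t_l\le8n_j$. Each increment of $r_t$ is at most $1\le r_{n_j}/(2c^2)$, so
\begin{equation}\label{e:spacing}
1-r_{t_l}/r_{t_{l'}}\ge(l'-l)/(6c^2)\qquad(l<l').
\end{equation}
Define $Z_{j,s}=\sum_l1\{D_{t_l}>c\}$ for good $s$, and $Z_{j,s}=0$ otherwise. Put $Z_j=\sum_{s\in\Gamma_j}Z_{j,s}$. Since heights and thresholds are monotone, $Z_j>0$ implies that $O_t$ occurs for some $t\in[n_j,8n_j]$.

A subscript $X$ denotes conditioning on $X$. Proposition \ref{p:tail}, \eqref{e:pair} and \eqref{e:spacing} give, for good $s$,
\[
\delta\chi_j\le E_XZ_{j,s}\le E_XZ_{j,s}^2\le C\chi_j.
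\]
Given $X$, the variables $Z_{j,s}$, $s\in\Gamma_j$, are independent. Hence
\begin{equation}\label{e:one}
EZ_j\ge\delta\lambda_j,\qquad E_XZ_j\le C\lambda_j,\qquad \Var_XZ_j\le C\lambda_j.
\end{equation}

\emph{Step 4: two windows.} Fix $i<j$ and work given $X$. Put $c=\bar c_j$, $\eta=B^{-(j-i)/2}$ and $\mathcal H=\sigma(U_t:t\le8n_i)$. The variable $Z_i$ is $\mathcal H$-measurable. So $E_XZ_iZ_j=E_X[Z_i\sum_s\pi_s]$, where $\pi_s=E_X[Z_{j,s}\mid\mathcal H]$.

Take a good $s\in\Gamma_j$ and one of its times $t_l$. Delete all times up to $8n_i$ from the two samples. This removes at most a fraction $\eta$ of each, and leaves a statistic $D'$ independent of $\mathcal H$. Apply \eqref{e:sub}, with $\gamma\ge1-\eta$, and call the resulting variable $G_{s,l}$. If $D_{t_l}>c$, then either $G_{s,l}>4c$ or $D'>(1-5\sqrt\eta)c$. Therefore
\[
\pi_s\le\beta+\zeta_s,\qquad \beta=Cc^2e^{-2(1-5\sqrt\eta)^2c^2},\qquad \zeta_s=\sum_lP_X(G_{s,l}>4c\mid\mathcal H).
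\]
Set $\zeta_s=0$ if $s$ is not good. Both $\pi_s$ and $\zeta_s$ are at most $2c^2$, and
\[
E_X\pi_s\le C\chi_j,\qquad E_X\zeta_s\le C\chi_je^{-14c^2}.
\]
The pairs $(\pi_s,\zeta_s)$ are independent, because they depend on disjoint sets of the $U_t$. For $y_s=\pi_s$ or $y_s=\zeta_s$, the Cauchy--Schwarz inequality for covariances and \eqref{e:one} give
\begin{equation}\label{e:cs}
E_X\Big[Z_i\sum_sy_s\Big]\le C\lambda_i\lambda_j+C\Big(\lambda_i\sum_sE_Xy_s^2\Big)^{1/2}.
\end{equation}

Since $5\sqrt\eta\le1/2$, we always have $\beta\le Cc^2e^{-c^2/2}$. By \eqref{e:range},
\[
E_X\pi_s^2\le\beta E_X\pi_s+2c^2E_X\zeta_s\le C\chi_je^{-c^2/4}\le C\chi_jj^{-1/16}.
\]
Thus \eqref{e:cs} with $y_s=\pi_s$ yields, for all $i<j$,
\begin{equation}\label{e:near}
E_XZ_iZ_j\le C\lambda_i\lambda_j+Cj^{-1/32}(\lambda_i+\lambda_j).
\end{equation}

Call the pair $(i,j)$ \emph{distant} if $B^{(j-i)/4}\ge j\log B$. In that case $\sqrt\eta\,c^2\le1$, so $\beta\le C\chi_j$. Also $E_X\zeta_s^2\le C\chi_je^{-12c^2}\le C\chi_jj^{-3}$. Using $\pi_s\le\beta+\zeta_s$ and \eqref{e:cs} with $y_s=\zeta_s$, we obtain for distant pairs
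\begin{equation}\label{e:far}
E_XZ_iZ_j\le C\lambda_i\lambda_j+Cj^{-3/2}(\lambda_i+\lambda_j).
\end{equation}

\emph{Step 5: conclusion.} Given a large $j_0$, sum over the remaining indices in $[j_0,j_1]$ to form $Z=\sum_jZ_j$ and $\Lambda=\sum_j\lambda_j$. Choose $j_1$ so that $\Lambda\ge1$.

An index $j$ belongs to $O(\log j)$ pairs that are not distant. So the last terms of \eqref{e:near}, summed over those pairs, total at most $C\Lambda$. The last terms of \eqref{e:far} also total at most $C\Lambda$, because $\sum_jj^{-3/2}<\infty$ and $j\cdot j^{-3/2}\le1$. With \eqref{e:one}, this gives $EZ\ge\delta\Lambda$ and $EZ^2\le C\Lambda^2$. Hence
\[
P\Big(\bigcup_{t\ge n_{j_0}}O_t\Big)\ge P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge\delta,
\]
with $\delta$ independent of $j_0$. Letting $j_0\to\infty$ shows that $O_n$ occurs infinitely often with positive probability. \qed

\subsection{Proof of Corollary \ref{c:main}}

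For fixed $L$ we have $m_n\asymp1$, which gives (b). For $L_n=\infty$, Proposition \ref{p:tree}(i) gives the criterion for consistency. It also turns \eqref{e:series} into $\sum_n\alpha_n\log(1/\alpha_n)/\log^2n<\infty$.

If this series or $\sum_n\alpha_n/\log n$ converges, then $\sum_n\alpha_n/\log^2n<\infty$. By monotonicity $\alpha_n=O(\log^2n/n)$, so eventually $\log(1/\alpha_n)\ge\frac12\log n$. The indices with $\alpha_n<n^{-2}$ contribute a finite amount to both series. For the other indices $\log(1/\alpha_n)\asymp\log n$. The two series therefore converge together. \qed

\end{document}
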